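\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{A\arabic{assump}}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Dimension-free Transformations for Heavy-tailed Sampling]{Dimension-free Transformations for Heavy-tailed Sampling via the Unadjusted Langevin Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Transformed Unadjusted Langevin Algorithm (TULA) of He, Balasubramanian and Erdogdu samples a heavy-tailed density by running the Langevin algorithm after a change of variables. Their guarantee requires an isotropic target, and for the $d$-dimensional $t$-distribution it is of order $e^{2d}d^{d+1}/\epsilon$. We give an elementary closed-form map under which the product of the gradient-Lipschitz and log-Sobolev constants does not depend on $d$, for a class of targets that need be neither isotropic nor quasi-concave. TULA then reaches accuracy $\epsilon$ in KL-divergence from a cold start in $O(d\epsilon^{-1}\log(d/\epsilon))$ iterations. The class contains well-conditioned elliptical and skew $t$-distributions with any fixed number of degrees of freedom, and densities whose tail index depends on the direction. Isotropy is replaced by a log-Sobolev inequality for the direction of the target. We prove that this inequality is necessary, so that on each target in the class our map has the best conditioning among all ray-preserving maps, up to a dimension-free factor.
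\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^d\to\R$ be a potential whose gradient can be evaluated. Our goal is to draw a sample from
\[
\pi(x)\propto e^{-f(x)}
\]
when $\pi$ has polynomial tails. The Unadjusted Langevin Algorithm (ULA) is well understood for light tails. If $\nabla f$ is $L$-Lipschitz and $\pi$ satisfies a logarithmic Sobolev inequality (LSI) with constant $C$, then $\tilde O(L^2C^2d/\epsilon)$ iterations give accuracy $\epsilon$ in KL-divergence \cite{VW}. Polynomial tails rule out an LSI, and both the Langevin diffusion and ULA then converge slowly \cite{RT,MFHBE}.

Following an idea of Johnson and Geyer \cite{JG}, He, Balasubramanian and Erdogdu \cite{HBE} run ULA on the law $\pi_h$ of $h^{-1}(X)$, where $X\sim\pi$ and $h$ is a diffeomorphism, and map the iterates back by $h$. This is TULA. Their main result \cite[Theorem 5]{HBE} assumes that $f$ is isotropic and that the transformed potential is smooth and strongly convex at infinity. It gives the complexity $\tilde O(L_h^2C_h^2d/\epsilon)$, where $L_h$ and $C_h$ are the constants of $\pi_h$. This equals $\tilde O(d/\epsilon)$ for several potentials that are defined through the map itself. For the $t$-distribution
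\begin{equation}\label{eq:t}
\pi(x)\propto(1+|x|^2)^{-(d+\kappa)/2}
\end{equation}
with fixed $\kappa$, the bound obtained is $\tilde O(e^{2d}d^{d+1}/\epsilon)$ \cite[Section 6.1]{HBE}.

In this work, we keep the algorithm and change the map. The results are as follows.
\begin{enumerate}
\item Under pointwise conditions on $f$ and an LSI for the direction $X/|X|$, the map \eqref{eq:h} makes $L_hC_h$ independent of $d$ (Theorem \ref{thm:cond}). No symmetry or convexity is assumed, and all parameters enter polynomially.
\item TULA then needs $O(d\epsilon^{-1}\log(d/\epsilon))$ iterations from a Gaussian start, even if the center of the target is known only up to a bounded error (Theorem \ref{thm:tula}). For \eqref{eq:t} the constant is universal over $1\le\kappa\le d$. Combining the map with the sampler of \cite{CCLZ} gives $\tilde O(d^{1/5})$ gradient queries at high accuracy for centered targets (Corollary \ref{cor:high}).
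\item No ray-preserving map improves on our value of $L_hC_h$ by more than a dimension-free factor, even if it is tailored to the target (Theorem \ref{thm:opt}). Every map in the family of \cite{HBE} has $L_hC_h\ge d/(24\kappa)$ on \eqref{eq:t}, so a new map is needed (Proposition \ref{prop:old}).
\end{enumerate}

\subsection{Other Related Approaches}
The closest recent results transform the target to a compact space. Bre\v{s}ar and Mijatovi\'c \cite{BM} pull it back to a ball and obtain mixing bounds when the pull-back is log-concave. These bounds are at least quadratic in $d$. For $t$-distributions with $\kappa\ge2$ they get order $d^3$ from a cold start. Milinanni, Farghly and Yang \cite{MFY} analyze the stereographic and sub-Cauchy samplers of \cite{YLR,GLRY} on convex measures. For a fixed tail index $\kappa>1$ and a warm start, their exponent of $d$ exceeds $3$, or $2$ under radial symmetry and a curvature condition. The classes of targets in these two papers and ours are not nested. On $t$-distributions with fixed $\kappa$, which all three treat, our bounds have a smaller power of $d$, need no warm start, and allow every $\kappa>0$.

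There are also methods without a change of variables. Discretized It\^o diffusions have Wasserstein guarantees when the variance is finite \cite{HFBE}. Proximal samplers reach high accuracy given an oracle for certain stable conditional laws \cite{HMBE}. Finally, an isotropic target can be mapped exactly to a Gaussian through the quantile function of its radius; see \cite{GCFP} for such maps in variational inference. Our map does not use the radial law, and we control it on non-isotropic targets.

Several ingredients of our proofs come from earlier work. Polar decompositions were used for functional inequalities of radial and nearly radial measures in \cite{Bob03,Huet,CGW19}, with a cut-off argument in \cite{Huet}. We handle the dependence between radius and direction by the two-scale method of \cite{GOVW}. Passing from a Lyapunov-type bound to an LSI through the HWI inequality is an idea of \cite{CGW10}. The discretization analysis starts from the interpolation of \cite{VW}.

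\subsection{Organization}
Section \ref{sec:prelim} fixes notation and lists the known facts that we use. Section \ref{sec:alg} defines the map and the algorithm. Section \ref{sec:conv} states the upper bounds, and Section \ref{sec:opt} the comparison with other maps. Examples are in Section \ref{sec:ex} and proofs in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation:} Throughout, $d\ge3$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\br x=(1+|x|^2)^{1/2}$. The letter $\theta$ denotes a point of the unit sphere $S^{d-1}$, and $\nabla_S$ the spherical gradient at fixed radius. The letters $c,c_1,c_2$ denote positive universal constants, and $c$ may change from line to line. Our assumptions involve a parameter $K\ge2$. We write $A\lesssim B$ if $A\le K^cB$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

The KL-divergence and relative Fisher information are $H_\mu(\rho)=\int\log\frac{\rho}{\mu}\,d\rho$ and $I_\mu(\rho)=\int|\nabla\log\frac\rho\mu|^2d\rho$. A probability measure $\mu$ satisfies $\mathrm{LSI}(C)$ if
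\[
\Ent_\mu(\phi^2)\le2C\int|\nabla\phi|^2d\mu
\]
for all locally Lipschitz $\phi\in L^2(\mu)$. Equivalently, $H_\mu\le\frac C2I_\mu$. On the sphere, $\nabla$ is replaced by $\nabla_S$. We use the following facts; see \cite[Chapters 5 and 9]{BGL} for the first three.
\begin{itemize}
\item[(F1)] $\mathrm{LSI}(C)$ implies $\Var_\mu\phi\le C\int|\nabla\phi|^2d\mu$ and $W_2^2(\rho,\mu)\le2CH_\mu(\rho)\le C^2I_\mu(\rho)$. It also implies $\int e^{t|y|^2}d\mu<\infty$ for $t<1/(2C)$.
\item[(F2)] A $1$-strongly log-concave measure satisfies $\mathrm{LSI}(1)$ (Bakry--\'Emery). Multiplying a density by a function with values in $[m_1,m_2]$ multiplies its LSI constant by at most $m_2/m_1$ (Holley--Stroock).
\item[(F3)] $\Ent_\mu(\phi^2)\le\Ent_\mu((\phi-m)^2)+2\int(\phi-m)^2d\mu$ for every $m\in\R$ (Rothaus).
\item[(F4)] Let $\mu\propto e^{-F}$ on an open convex set, with $F+\frac M2|\cdot|^2$ convex. Then the HWI inequality $H_\mu(\rho)\le W_2(\rho,\mu)\sqrt{I_\mu(\rho)}+\frac M2W_2^2(\rho,\mu)$ holds for $\rho,\mu$ with finite second moments \cite{OV}, \cite[Chapter 30]{Vil}.
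\item[(F5)] Let $\varphi$ be integrable and log-concave with $\varphi(0)>0$, and let $q\ge1$. Then the function $v\mapsto(\int_0^\infty t^{q-1}\varphi(tv)\,dt)^{-1/q}$ is convex \cite{Ball}, \cite[Section 2.5]{BGVV}.
\item[(F6)] The uniform law on a convex body of diameter $\Delta$ satisfies $\mathrm{LSI}(c\Delta^2)$ \cite{Bob99}.
\end{itemize}

For a diffeomorphism $k$ of $\R^d$ and $X\sim\pi$, the law of $k^{-1}(X)$ is $\pi_k\propto e^{-f_k}$, where $f_k=f\circ k-\log|\det\nabla k|$. We let $C_k$ be its best LSI constant. We let $L_k$ be the smallest $L$ such that $\nabla f_k$ is $L$-Lipschitz and $|\nabla f_k(0)|^2\le Ld$. The second requirement is a centering condition, and it is automatic if $f$ is even and $k$ is odd. Both constants may be infinite.

\section{The Transformed Unadjusted Langevin Algorithm}\label{sec:alg}

\subsection{Transformation Map}
Fix $\lambda\in[1,d]$ and put $R=\sqrt{d/\lambda}\ge1$. The parameter $\lambda$ is the order of the tail index, and $\lambda=1$ serves for every fixed tail index. For $y\in\R^d$, set $s=\sqrt{R^2+|y|^2}$ and
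\begin{equation}\label{eq:h}
p=\frac{s-2R+\sqrt{(s-2R)^2+4}}2,\qquad \omega=p\,e^{p^2/2},\qquad h(y)=\omega\,y .
\end{equation}
Thus $p$ is the positive solution of $p-1/p=s-2R$, and
\begin{equation}\label{eq:ode}
\frac{dp}{ds}=\frac{p^2}{1+p^2},\qquad\frac{d\log\omega}{ds}=p .
\end{equation}
It follows that $\nabla h=\omega(I_d+\frac ps\,yy^T)$ is positive definite. Since $|h(y)|$ increases from $0$ to $\infty$ with $|y|$, the map $h$ is a smooth diffeomorphism. The transformed potential is
\begin{equation}\label{eq:fh}
f_h(y)=f(\omega y)-d\log\omega-\log J,\qquad J=1+p|y|^2/s .
\end{equation}

\subsection{Transformed Langevin Diffusion and its Discretization}
The diffusion $dY_t=-\nabla f_h(Y_t)dt+\sqrt2\,dW_t$ has stationary law $\pi_h$. TULA is its Euler scheme, read through $h$:
\begin{equation}\label{eq:tula}
y_0\sim\mathcal N(0,\lambda^{-1}I_d),\qquad y_{n+1}=y_n-\gamma\nabla f_h(y_n)+\sqrt{2\gamma}\,u_{n+1},\qquad x_n=h(y_n).
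\end{equation}
Here the $u_n$ are independent standard Gaussian vectors. An iteration costs one evaluation of $\nabla f$ and $O(d)$ further operations. We denote the law of $x_n$ by $\nu_n$.

\subsubsection{A Warm-up Example}
The following heuristic explains \eqref{eq:h}; the proofs do not use it. A sample from \eqref{eq:t} is $X=Z/T$, with $Z$ standard Gaussian and $T\sim\chi_\kappa$ independent. For fixed $\kappa$ we have $|X|\approx\sqrt d/T$. Three quantities therefore have Gaussian-type fluctuations of unit size: the coordinates of $\sqrt d\,X/|X|$, the ratio $\sqrt d/|X|$ inside the bulk, and $\sqrt{\log(|X|/\sqrt d)}$ outside it. The maps of \cite{HBE} account only for the third. With $\lambda=1$, the map \eqref{eq:h} places the bulk on a sphere of radius of order $\sqrt d$. Moving inwards from it by a distance $1\ll t\ll\sqrt d$ divides $|x|$ by $\Theta(t)$, and moving outwards multiplies $|x|$ by $e^{\Theta(t^2)}$. So all three scales are matched.

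\section{Convergence Results}\label{sec:conv}

The assumptions have parameters $K\ge2$ and $\Lambda\ge1$. They are stated in terms of
\[
D(x)=x\cdot\nabla f(x)-d,\qquad\ell(x)=\log(e+|x|/R).
\]
The function $D$ is the local tail index: given the direction of $X$, the density of $\log|X|$ has logarithmic derivative $-D$. For \eqref{eq:t} with $\lambda=\kappa$ we have $D(x)=\lambda(|x|^2-R^2)/\br x^2$.

\begin{assump}[Regularity]\label{A1}
We have $f\in C^1(\R^d)\cap C^2(\R^d\setminus\{0\})$, and for $x\neq0$,
\begin{gather}
\br x|\nabla f|+\br x^2\|\nabla^2f\|\le K(d+\lambda\ell),\label{eq:A1a}\\
|D|\le K\Big(\lambda+\frac d{\br x^2}\Big),\quad|x||\nabla D|\le K\Big(\lambda+\frac d{\br x}\Big),\quad|x\cdot\nabla D|\le K\Big(\frac\lambda\ell+\frac d{\br x^2}\Big).\label{eq:A1b}
\end{gather}
\end{assump}

\begin{assump}[Dissipativity along rays]\label{A2}
For every $\theta$ there is $\varrho_\theta\in[R/K,KR]$ such that
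\[
\frac{D(\varrho\theta)}{\varrho^2-\varrho_\theta^2}\ge\frac{\lambda}{K(1+\varrho^2)}\qquad\text{for all }\varrho>0,\ \varrho\ne\varrho_\theta .
\]
\end{assump}

\begin{assump}[Angular LSI]\label{A3}
For $X\sim\pi$, the law of $X/|X|$ satisfies $\mathrm{LSI}(\Lambda/d)$ on $S^{d-1}$.
\end{assump}

The uniform law on the sphere has LSI constant $1/(d-1)$. Hence every isotropic target satisfies Assumption \ref{A3} with $\Lambda=2$.

\subsection{Convergence along the Transformed Langevin Diffusion}

\begin{theorem}\label{thm:cond}
Under Assumptions \ref{A1}--\ref{A3}, the map \eqref{eq:h} satisfies
\[
L_h\le K^c\lambda,\qquad C_h\le K^c\Lambda/\lambda .
\]
Consequently, the law $\rho_t$ of $Y_t$ satisfies $H_{\pi_h}(\rho_t)\le\exp(-2K^{-c}\lambda t/\Lambda)\,H_{\pi_h}(\rho_0)$.
\end{theorem}

\subsection{Convergence along TULA}
Our main result also allows an unknown translation. After a translation our bound on $L_h$ grows by a factor $R$, which can be $\sqrt d$. The additional curvature has rank one, and it does not affect the complexity.

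\begin{theorem}\label{thm:tula}
There are universal constants $c_1,c_2$ with the following property. Suppose that $f(\cdot+a)$ satisfies Assumptions \ref{A1}--\ref{A3} for some $a$ with $|a|\le K$. Let $\epsilon\in(0,1]$ and run \eqref{eq:tula} with $\gamma=K^{-c_1}\epsilon/(\lambda\Lambda d)$. Then $H_\pi(\nu_n)\le\epsilon$ for all
\[
n\ \ge\ K^{c_2}\,\Lambda^2\,\frac d\epsilon\,\log\frac{\Lambda d}\epsilon .
\]
\end{theorem}

The bounds on $\pi_h$ are global, so other samplers for light tails can be used in place of ULA.

\begin{corollary}\label{cor:high}
In the setting of Theorem \ref{thm:tula}, let $f\in C^2(\R^d)$ and $\epsilon\le1/4$. If $a=0$, then $\pi$ can be sampled to total variation error $\epsilon$ with $\tilde O(K^c\Lambda d^{1/5})$ evaluations of $\nabla f$ in expectation. For unknown $a$, $\tilde O(K^c\Lambda d^{7/10})$ evaluations suffice. Here $\tilde O$ hides powers of $\log(K\Lambda d/\epsilon)$.
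\end{corollary}

\begin{remark}
The bound on $L_h$ uses only Assumption \ref{A1}. Suppose $f$ satisfies it, and $f-f_0$ is bounded for some $f_0$ satisfying all three assumptions. By (F2), Theorem \ref{thm:cond} then holds for $f$ with $\Lambda e^{\operatorname{osc}(f-f_0)}$ in place of $\Lambda$. This covers, with constants depending on $f$, every $C^2$ potential allowed by \cite[Theorem 5]{HBE} in the polynomial-tail case $\beta=2$. Indeed, the hypotheses there imply that, for large $|x|$, $D$ lies between two positive constants and $x\cdot\nabla D=O(1/\log|x|)$. With isotropy this gives Assumption \ref{A1}. One obtains $f_0$ by interpolating, on a distant annulus, between the function $D$ of the Cauchy law and that of $f$.
\end{remark}

\begin{remark}
We have not optimized the exponents of $K$. A value of $K$ independent of $d$ requires a radial profile comparable to that of a $t$-distribution. The polynomial dependence on $K$ gives polynomial complexity well beyond that case; see Section \ref{sec:ex3}.
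\end{remark}

\section{Relation with Other Ray-preserving Transformations}\label{sec:opt}

Call a diffeomorphism $k$ of $\R^d$ \emph{ray-preserving} if $k(y)/|k(y)|=y/|y|$ for $y\ne0$. This includes the maps of \cite{JG,HBE}, and maps that act differently on each ray. The next result shows that Assumption \ref{A3} is necessary for any such map to be well conditioned.

\begin{theorem}\label{thm:opt}
Let $\Lambda_*$ be the smallest $\Lambda\ge1$ for which Assumption \ref{A3} holds. Every ray-preserving $k$ satisfies $L_kC_k\ge\Lambda_*/15$. Hence, under Assumptions \ref{A1} and \ref{A2},
\[
\frac{\Lambda_*}{15}\le\inf_kL_kC_k\le L_hC_h\le K^c\Lambda_* .
\]
\end{theorem}

The maps of \cite{HBE} equal $k(y)=e^{b|y|^\beta}y/|y|$ for $|y|\ge b^{-1/\beta}$, with $b>0$ and $\beta\in(1,2]$.

\begin{proposition}\label{prop:old}
Let $\pi$ be given by \eqref{eq:t}, and let $k$ be any diffeomorphism of this form. If $\beta<2$, then $C_k=\infty$. If $\beta=2$, then $L_kC_k\ge d/(24\kappa)$.
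\end{proposition}

For fixed $\kappa$, the quantity $L_k^2C_k^2d/\epsilon$ in \cite[Theorem 5]{HBE} is therefore $\Omega(d^3/\epsilon)$, however sharply the constants are estimated. Both lower bounds concern the conditioning; we do not claim that the number of iterations in Theorem \ref{thm:tula} is optimal.

\section{Illustrative Examples}\label{sec:ex}

In this section $Q\ge2$, $1/Q\le\kappa\le d$ and $N=d+\kappa$.

\subsection{Example 1}
We first replace the Gaussian in the representation $X=Z/T$ by a general strongly log-concave law.

\begin{proposition}\label{prop:ratio}
Let $U(z,t)$ be $C^1$ on $\R^d\times\R$, even in $t$, and $C^2$ away from the origin, with $I\preceq\nabla^2U\preceq QI$ and $|\nabla U(0)|\le Q\sqrt d$. Let $(Z,T)$ have density proportional to $t^{\kappa-1}e^{-U(z,t)}$ on $\{t>0\}$. Then the law of $Z/T$ satisfies Assumptions \ref{A1}--\ref{A3} with $\lambda=\max(1,\kappa)$, $K=Q^c$ and $\Lambda=60Q^2$.
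\end{proposition}

For these laws, and their translates by $|a|\le Q$, TULA needs $Q^cd\epsilon^{-1}\log(d/\epsilon)$ iterations. Special cases are the following.
\begin{itemize}
\item $U=\frac12(z^TAz+t^2)$ with $I\preceq A\preceq QI$ gives $\pi\propto(1+x^TAx)^{-N/2}$. The algorithm does not use $A$. For \eqref{eq:t} with $1\le\kappa\le d$ we may take $Q=2$.
\item Subtracting $\log\mathbb P(\mathcal N(0,1)\le\alpha\cdot z)$ from this $U$ gives the skew $t$-distributions of \cite{AC}, with $Q$ replaced by $Q+|\alpha|^2$.
\item $U=\frac12\mathsf n^2$ gives $\pi\propto\mathsf n(x,1)^{-N}$, for any norm $\mathsf n$ on $\R^{d+1}$ that meets the hypotheses.
\end{itemize}

\subsection{Example 2}
Next, the scale and the tail index both depend on $\theta=x/|x|$.

\begin{proposition}\label{prop:dir}
Let $\alpha:S^{d-1}\to[1,Q]$ and $\eta:S^{d-1}\to[0,1]$ be $C^2$, with gradients and Hessians of norm at most $Q$, and let
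\[
\pi(x)\propto\big(1+\alpha(\theta)|x|^2\big)^{-(d+1)/2}\big(1+|x|^2/d\big)^{-\eta(\theta)/2}.
\]
Then Assumptions \ref{A1} and \ref{A2} hold with $\lambda=1$ and $K=Q^c$. If the law proportional to $\alpha^{-d/2}$ on the sphere satisfies $\mathrm{LSI}(\Lambda_0/d)$ with $\Lambda_0\ge1$, then Assumption \ref{A3} holds with $\Lambda=c\Lambda_0$.
\end{proposition}

For $\alpha\equiv1$ and $\eta(\theta)=\theta_1^2$, the tail index ranges over $[1,2]$ and $\pi$ is not quasi-concave. TULA still needs only $O(d\epsilon^{-1}\log(d/\epsilon))$ iterations.

\subsection{Example 3}\label{sec:ex3}
Finally, we consider convex measures without any strong convexity.

\begin{proposition}\label{prop:convex}
Let $\pi\propto V^{-N}$, where $V\in C^2(\R^d)$ is convex and
\[
\frac{\br x}Q\le V\le Q\br x,\qquad\|\nabla^2V\|\le\frac Q{\br x},\qquad|V-x\cdot\nabla V|+x^T\nabla^2V\,x\le\frac{Q\br x}{\log(e+|x|)} .
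\]
Then Assumptions \ref{A1}--\ref{A3} hold with $\lambda=1$ and $K=\Lambda=(Qd)^c$. In particular, TULA needs $\mathrm{poly}(Q,d)\,\epsilon^{-1}\log(2/\epsilon)$ iterations.
\end{proposition}

\section{Proofs}\label{sec:proofs}

We write $F=f_h$, $y=r\theta$ and $x=h(y)=g(r)\theta$, so that $g=r\omega$. We also put
\[
w=\frac{g'}g=\frac Jr=\frac1r+\frac{pr}s .
\]
Note that $s$, $p$, $\omega$ and $\omega/p$ increase with $r$, that $|\nabla s|\le1$, and that $\|\nabla^2s\|\le1/s\le1/R$.

\subsection{Analysis of the transformation map}

\begin{lemma}\label{lem:map}
The following estimates hold with universal constants.
\begin{enumerate}
\item[(a)] $p\ge1/(2R)$ and $s\asymp R+p$. If $r\le R$, then $p\asymp\omega\asymp1/R$.
\item[(b)] $\br x\asymp s\omega\ge Rp$ and $\ell(x)\asymp1+p^2$. In particular, $d+\lambda\ell(x)\asymp\lambda s^2$.
\item[(c)] $J\asymp1+pr$, so $w\asymp1/r+p$. If $r\ge R$, then $w\asymp p$ and $|w'|\lesssim\min(1,p^2)$.
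\item[(d)] $|\nabla\log J|+\|\nabla^2\log J\|\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use $p-1/p=s-2R\ge-R$. If $p\le1$, then $1/p\le1+R\le2R$. If $p\ge1$, then $p\le s-2R+1$. Thus $p\le s$ in both cases, and $R\le s\le2R+p$. For $r\le R$ we have $p<1$ and $1/p\ge2R-s\ge(2-\sqrt2)R$.

(b) For $r\le R$, both $\br x$ and $s\omega$ are of order one. For $r\ge R$, we have $|x|=r\omega\asymp s\omega\ge Rp\ge1/2$. If $p\le1$, then $s\le2R$ and $|x|/R\le2\sqrt e$. If $p\ge1$, then $R\le r\le2R+p$, so $e^{p^2/2}\le|x|/R\le(2+p)pe^{p^2/2}$.

(c) The first claim holds because $pr\lesssim1$ for $r\le R$, and $r\asymp s$ for $r\ge R$. For $r\ge R$ we have $1/s\le1/r\le\min(1,2p)$ and $p\le s$. The other claims follow, since
\[
w'=-\frac1{r^2}+\frac{p^2}{1+p^2}\frac{r^2}{s^2}+\frac{pR^2}{s^3}.
\]

(d) As a function of $s$, $J=1+pj$ with $j=s-R^2/s\ge0$ and $|j_s|,|j_{ss}|\le2$. By \eqref{eq:ode}, $0\le p_{ss}\le p_s\le p$. Hence $|J_s|+|J_{ss}|\lesssim pj+p$. This is at most $2J$, because $p\ge1$ implies $s\ge2R$ and $j\ge1$. The chain rule concludes the proof.
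\end{proof}

\begin{lemma}\label{lem:smooth}
If $f$ satisfies Assumption \ref{A1}, then $|\nabla F|\lesssim\lambda s$ and $\|\nabla^2F\|\lesssim\lambda$. If instead $f(\cdot+a)$ satisfies it, with $|a|\le K$, then $|\nabla F|\lesssim\lambda s$ and
\begin{equation}\label{eq:rankone}
|\nabla^2F\,v|\lesssim\lambda\big(|v|+R\,|\nabla s\cdot v|\big)\qquad\text{for all }v\in\R^d .
\end{equation}
The Hessian bounds hold away from the single point where $F$ may fail to be $C^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:fh} and Lemma \ref{lem:map}(d), it suffices to treat $G=f\circ h-d\log\omega$. Let first $a=0$.

Suppose $r\le R$. By \eqref{eq:ode} and Lemma \ref{lem:map}(a), the first derivatives of $\log\omega$ and of $h$ have norm $\lesssim R^{-1}$, and their second derivatives have norm $\lesssim R^{-2}$. By \eqref{eq:A1a}, $|\nabla f|+\|\nabla^2f\|\lesssim d$ at $x$. Hence $|\nabla G|\lesssim d/R=\lambda R$ and $\|\nabla^2G\|\lesssim d/R^2=\lambda$.

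Suppose $r\ge R$, so that $r\asymp s$. Since $G=f(g\theta)-d\log g+d\log r$,
\[
\partial_rG=Dw+\frac dr,\qquad\partial_r^2G=(x\cdot\nabla D)w^2+Dw'-\frac d{r^2}.
\]
Lemma \ref{lem:map}(b) gives $d/\br x\lesssim\lambda R/p$ and $d/\br x^2\lesssim\lambda/p^2$. So Assumption \ref{A1} yields
\begin{align*}
|\partial_rG|&\lesssim\lambda(1+p^{-2})p+\lambda R\lesssim\lambda r,\\
|\partial_r^2G|&\lesssim\lambda p^{-2}p^2+\lambda(1+p^{-2})\min(1,p^2)+\lambda\lesssim\lambda,\\
|\nabla_S\partial_rG|&\le w|x||\nabla D|\lesssim\lambda(p+R)\lesssim\lambda r,\\
|\nabla_SG|+\|\nabla_S^2G\|&\le2|x||\nabla f|+|x|^2\|\nabla^2f\|\lesssim\lambda r^2 .
\end{align*}
The radial, mixed and tangential blocks of $\nabla^2G$ are
\[
\partial_r^2G,\qquad r^{-1}\nabla_S\partial_rG-r^{-2}\nabla_SG,\qquad r^{-2}\nabla_S^2G+r^{-1}\partial_rG\,I .
\]
Each has norm $\lesssim\lambda$, and $|\nabla G|\le|\partial_rG|+r^{-1}|\nabla_SG|\lesssim\lambda r$.

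Now let $f=f_0(\cdot-a)$, and let $D_0$ be associated with $f_0$. We have $\br{x-a}\asymp\br x$ and $\ell(x-a)\asymp\ell(x)$. So \eqref{eq:A1a} holds for $f$ up to a factor $K^c$, and the case $r\le R$ is unchanged. Moreover,
\[
D(x)=D_0(x-a)+a\cdot\nabla f(x),\qquad\nabla D(x)=\nabla D_0(x-a)+\nabla^2f(x)\,a .
\]
Put $\zeta=(d+\lambda\ell(x))/\br x\asymp\lambda s/\omega$. Since $\nabla D_0(z)=\nabla f_0(z)+\nabla^2f_0(z)z$, we have $|\nabla D_0(x-a)|\lesssim\zeta$. Therefore the three bounds in \eqref{eq:A1b} hold for $f$, up to a factor $K^c$, once $\zeta$ is added to their right sides. Now
\[
\zeta\,(p+p^2)\lesssim\lambda(R+p)(1+p)e^{-p^2/2}\lesssim\lambda R .
\]
So, for $r\ge R$, the only estimate above that changes is $|\partial_r^2G|\lesssim\lambda R$. As $\nabla s=(r/s)\theta$, this gives \eqref{eq:rankone}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cond}}
For $\mu\propto e^{-F}$, let $\bar\mu$ be the law of the direction. Let $\mu_\theta(dr)\propto r^{d-1}e^{-F(r\theta)}dr$ be the conditional law of the radius, with expectation $\E_\theta$. We first prove an LSI on each ray, and then combine the rays.

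\begin{lemma}\label{lem:ray}
Under Assumptions \ref{A1} and \ref{A2}, let $\mu=\pi_h$. Every $\mu_\theta$ satisfies $\mathrm{LSI}(K^c/\lambda)$ and $\E_\theta r^2\lesssim R^2$. Moreover, $\liminf_{|y|\to\infty}F(y)/|y|^2>0$.
\end{lemma}

\begin{proof}
Fix $\theta$, and let $r_0=g^{-1}(\varrho_\theta)$ and $\delta=r-r_0$. A subscript $0$ denotes evaluation at $r_0$. We have $\mu_\theta\propto e^{-\Phi}$, where
\[
\Phi=F(r\theta)-(d-1)\log r=\Psi-\log w,\qquad\Psi=f(g\theta)-d\log g,\qquad\Psi'=D(g\theta)\,w .
\]

\emph{Step 1: location of $r_0$.} By Lemma \ref{lem:map}(b), $s_0\omega_0\asymp\br{\varrho_\theta}\asymp R$. Since $s_0\ge R$, we get $p_0\le\omega_0\lesssim1$. Hence $s_0\asymp R$ and $\omega_0\asymp1$. Then $p_0\ge\min(1,\omega_0/\sqrt e)$ gives $p_0\asymp1$, and $r_0=\varrho_\theta/\omega_0\asymp R$. It follows that
\[
|\delta|\asymp|\delta|\frac{r+r_0}{s+s_0}=|s-s_0|=\big|(p-1/p)-(p_0-1/p_0)\big| .
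\]
Thus $p\gtrsim\max(1,\delta)$ for $\delta>0$, and $1/p\gtrsim|\delta|$ for $\delta<0$.

\emph{Step 2: $\Psi'/\delta\gtrsim\lambda$.} Let $\delta>0$. Then $g\ge g_0\ge1/K$, and $\log(g/g_0)=\int_{r_0}^rw\gtrsim\delta$. By Assumption \ref{A2} and $w\gtrsim p$,
\[
\Psi'\gtrsim\lambda(1-g_0/g)\,p\gtrsim\lambda\min(1,\delta)\max(1,\delta)=\lambda\delta .
\]
Let $\delta<0$. Then $\omega/p\le\omega_0/p_0\lesssim1$, so $1+g^2\lesssim R^2p^2$. Also $g_0\gtrsim R$, and $\log(g_0/g)\gtrsim p|\delta|$ because $p$ is increasing. Hence
\[
-\Psi'\gtrsim\lambda\,\frac{1-g/g_0}{p}\gtrsim\lambda\min(1/p,|\delta|)\gtrsim\lambda|\delta| .
\]

\emph{Step 3: the term $\log w$.} For $r\le R$, Lemma \ref{lem:smooth} gives $\Phi'\le K^c\lambda R-(d-1)/r$. So there is $r_1\le\min(r_0,R)$ with $r_1\asymp R$ such that $\Phi'\le-d/(2r)\le-\lambda R/2$ on $(0,r_1)$. There $|\delta|\lesssim R$, so $\Phi'/\delta\gtrsim\lambda$. For $r\ge r_1$, Lemma \ref{lem:map}(d) gives $|w'/w|\le|J'/J|+1/r\lesssim1\le\lambda$. By Step 2, there is $\Delta\lesssim1$ such that $\Phi'/\delta\gtrsim\lambda$ outside the interval $\mathcal I=\{r\ge r_1:|\delta|\le\Delta\}$. This is uniform in $\theta$, and $\partial_rF\ge\Phi'$, so the last claim of the lemma follows.

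On $\mathcal I$ we have $|s-2R|\lesssim1$, so $p\asymp1$ and $w\asymp1$. Let $\tilde\Phi(r)=\Phi(r)+\log w(\hat r)$, where $\hat r$ is the point of $\mathcal I$ nearest to $r$. Then $\tilde\Phi=\Psi$ on $\mathcal I$, and $\tilde\Phi'=\Phi'$ outside it. Therefore
\[
e^{-\tilde\Phi}\asymp e^{-\Phi},\qquad\tilde\Phi'/\delta\ge m\ \text{ almost everywhere, for some }m\asymp\lambda .
\]

\emph{Step 4: the LSI.} Integration by parts gives $m\int\delta^2e^{-\tilde\Phi}\le\int\delta\tilde\Phi'e^{-\tilde\Phi}=\int e^{-\tilde\Phi}$. So $\E_\theta\delta^2\lesssim1/\lambda$ and $\E_\theta r^2\lesssim R^2$. Let $\phi$ be bounded and Lipschitz with $\phi(r_0)=0$, and put $\xi=m\delta+1/\delta$. Then $\xi\tilde\Phi'-\xi'\ge m^2\delta^2+\delta^{-2}\ge\xi^2/2$. The function $\phi^2\xi e^{-\tilde\Phi}$ vanishes at $0$, $r_0$ and $\infty$, so
\[
\frac12\int\phi^2\xi^2e^{-\tilde\Phi}\le\int\phi^2(\xi\tilde\Phi'-\xi')e^{-\tilde\Phi}=2\int\phi\phi'\xi\,e^{-\tilde\Phi}.
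\]
By Cauchy--Schwarz and $\xi^2\ge m^2\delta^2+2m$,
\begin{equation}\label{eq:hardy}
\E_\theta\big[(\lambda+\lambda^2\delta^2)\phi^2\big]\lesssim\E_\theta\phi'^2 .
\end{equation}
Normalize $\E_\theta\phi^2=1$ and let $\rho=\phi^2\mu_\theta$. By \eqref{eq:hardy},
\[
W_2^2(\rho,\mu_\theta)\le2\E_\theta[\delta^2\phi^2]+2\E_\theta\delta^2\lesssim\lambda^{-2}\E_\theta\phi'^2 .
\]
Lemma \ref{lem:smooth} gives $\Phi''\ge-K^c\lambda$, so (F4) yields $\Ent_{\mu_\theta}(\phi^2)\lesssim\lambda^{-1}\E_\theta\phi'^2$. For general $\phi$, apply this and \eqref{eq:hardy} to $\phi-\phi(r_0)$, and use (F3).
\end{proof}

A direct two-scale argument would now give only a weighted LSI, because $|\nabla_S\phi|$ can be as large as $r|\nabla\phi|$ and $r$ is unbounded. The next lemma avoids the weight by treating large radii separately.

\begin{lemma}\label{lem:polar}
Let $\mu\propto e^{-F}$, where $F$ is $C^2$ away from the origin, $\nabla F$ is $M$-Lipschitz, and $\liminf_{|y|\to\infty}F(y)/|y|^2>0$. Suppose that $\bar\mu$ satisfies $\mathrm{LSI}(B)$ and that every $\mu_\theta$ satisfies $\mathrm{LSI}(A)$. Let $T$ be such that $|\nabla F(0)|\le MT$, $A\le T^2$, and $\E_\theta r^2\le T^2/4$ for all $\theta$. Put $\sigma=1+MA$. Then $\mu$ satisfies $\mathrm{LSI}(c\sigma^2BT^2+c\sigma^3A)$.
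\end{lemma}

\begin{proof}
It suffices to consider smooth $\phi$ that are constant outside a compact set. Let $\cE=\int|\nabla\phi|^2d\mu$. The growth of $F$ justifies differentiating under $\E_\theta$. The vector $\xi=\nabla_SF=r(I-\theta\theta^T)\nabla F(r\theta)$ satisfies
\begin{equation}\label{eq:cross}
|\partial_r\xi|\le M(T+2r),\qquad|\xi(r,\theta)-\xi(r',\theta)|\le M(T+r+r')|r-r'| .
\end{equation}

\emph{Step 1: decomposition.} Let $\bar\phi(\theta)=\E_\theta[\phi\mid r\le T]$ and $\psi=\phi-\bar\phi$. Since $\mu_\theta(r\le T)\ge3/4$, this conditioning increases the mean of a nonnegative function by a factor of at most $4/3$. In particular $(\bar\phi-\E_\theta\phi)^2\le\frac43\Var_{\mu_\theta}\phi$, and (F1) gives
\begin{equation}\label{eq:psi}
\int\psi^2d\mu\le3A\cE .
\end{equation}
Next,
\[
\nabla_S\bar\phi=\E_\theta[\nabla_S\phi\mid r\le T]-\Cov_{\mu_\theta}(\phi,\xi\mid r\le T).
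\]
By (F1) and \eqref{eq:cross}, $\E_\theta|\xi-\E_\theta\xi|^2\le4AM^2T^2$. Using Cauchy--Schwarz and (F1) for $\phi$, we obtain
\begin{equation}\label{eq:bar}
\int|\nabla_S\bar\phi|^2d\bar\mu\le c\sigma^2T^2\cE .
\end{equation}
Let $\chi(r)$ equal $1$ on $[0,T]$, vanish on $[2T,\infty)$, and be linear in between. With $m=\int\bar\phi\,d\bar\mu$, write
\[
\phi-m=\psi_0+\psi_1+\psi_2,\qquad\psi_0=\bar\phi-m,\quad\psi_1=\chi\psi,\quad\psi_2=(1-\chi)\psi .
\]
From \eqref{eq:psi}, \eqref{eq:bar} and $A\le T^2$,
\begin{equation}\label{eq:energies}
\int|\partial_r\psi_1|^2d\mu\le8\cE,\qquad\int|\nabla_S\psi_1|^2d\mu\le c\sigma^2T^2\cE,\qquad\int|\nabla\psi_2|^2d\mu\le c\sigma^2\cE .
\end{equation}
The LSI for $\bar\mu$, (F1) and \eqref{eq:bar} give $\Ent_\mu(\psi_0^2)+\int\psi_0^2d\mu\le c\sigma^2BT^2\cE$.

\emph{Step 2: small radii.} Let $v(\theta)=(\E_\theta\psi_1^2)^{1/2}$. Where $v>0$, put $\rho_\theta=v^{-2}\psi_1^2\mu_\theta$. Then
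\[
2v\nabla_Sv=2\E_\theta[\psi_1\nabla_S\psi_1]-v^2\Big(\int\xi\,d\rho_\theta-\int\xi\,d\mu_\theta\Big).
\]
The measure $\rho_\theta$ is supported in $[0,2T]$. By \eqref{eq:cross} and an optimal coupling, the bracket has norm at most $4MT\,W_2(\rho_\theta,\mu_\theta)$. By (F1), $W_2(\rho_\theta,\mu_\theta)\le2Av^{-1}(\E_\theta|\partial_r\psi_1|^2)^{1/2}$. Hence
\[
|\nabla_Sv|\le(\E_\theta|\nabla_S\psi_1|^2)^{1/2}+4MTA\,(\E_\theta|\partial_r\psi_1|^2)^{1/2}.
\]
In particular $v$ is Lipschitz. The chain rule for entropy and \eqref{eq:energies} give
\[
\Ent_\mu(\psi_1^2)=\int\Ent_{\mu_\theta}(\psi_1^2)\,d\bar\mu+\Ent_{\bar\mu}(v^2)\le c(A+\sigma^2BT^2)\cE .
\]

\emph{Step 3: large radii.} On a ray where $\psi_2\not\equiv0$, let $\rho_\theta'\propto\psi_2^2\mu_\theta$. This measure is supported in $[T,\infty)$, so
\[
W_2(\rho_\theta',\mu_\theta)\ge\|r\|_{L^2(\rho'_\theta)}-T/2\ge\tfrac12\|r\|_{L^2(\rho'_\theta)} .
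\]
By (F1), $\E_\theta[r^2\psi_2^2]\le16A^2\E_\theta|\partial_r\psi_2|^2$. Integrate over $\theta$ and let $\rho\propto\psi_2^2\mu$. This gives $\|r\|_{L^2(\rho)}\le2A\sqrt{I_\mu(\rho)}$. Hence $W_2(\rho,\mu)\le\|r\|_{L^2(\rho)}+T/2\le3A\sqrt{I_\mu(\rho)}$. By (F4) in $\R^d$ and \eqref{eq:energies},
\[
\Ent_\mu(\psi_2^2)\le c\sigma A\int|\nabla\psi_2|^2d\mu\le c\sigma^3A\cE .
\]

\emph{Step 4: summation.} Let $u=(\phi-m)^2\le3\sum_i\psi_i^2$ and $G=\log(1+u/\int u\,d\mu)\ge0$. Then $\int e^Gd\mu=2$. The variational formula for entropy gives
\[
\Ent_\mu(u)\le\int uG\,d\mu\le3\sum_i\int\psi_i^2G\,d\mu\le3\sum_i\Big(\Ent_\mu(\psi_i^2)+\log2\int\psi_i^2d\mu\Big).
\]
The lemma follows from (F3), \eqref{eq:psi} and the three entropy bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
By Lemma \ref{lem:smooth}, $\|\nabla^2F\|\lesssim\lambda$ and $|\nabla F(0)|^2\lesssim\lambda^2R^2=\lambda d$. So $L_h\lesssim\lambda$. Since $h$ preserves directions, the angular law of $\pi_h$ is that of $\pi$. By Lemma \ref{lem:ray}, Lemma \ref{lem:polar} applies with $M\asymp\lambda$, $A\asymp1/\lambda$, $T\asymp R$ and $B=\Lambda/d$. Then $\sigma\lesssim1$, and $C_h\lesssim\Lambda R^2/d+1/\lambda\le2\Lambda/\lambda$. The decay of entropy follows from $\frac d{dt}H_{\pi_h}(\rho_t)=-I_{\pi_h}(\rho_t)$.
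\end{proof}

\subsection{Proof of Theorem \ref{thm:tula} and Corollary \ref{cor:high}}

\begin{lemma}\label{lem:shift}
In the setting of Theorem \ref{thm:tula}, $C_h\lesssim\Lambda/\lambda$ and $\int s^2d\pi_h\lesssim R^2$.
\end{lemma}

\begin{proof}
For $a=0$ this is Theorem \ref{thm:cond} and Lemma \ref{lem:ray}. By Lemma \ref{lem:map}(b), $s^2\asymp R^2+\ell(x)$, and $\ell(x+a)\asymp\ell(x)$. So the moment bound survives the translation.

The measure $\pi_h$ satisfies $\mathrm{LSI}(C)$ if and only if $\Ent_\pi(\phi^2)\le2C\int\Gamma_x(\nabla\phi(x))\,d\pi$ for all $\phi$, where
\[
\Gamma_x(v)=|\nabla h(y)v|^2=\omega^2\big(|v|^2+(J^2-1)(\theta\cdot v)^2\big)\asymp\omega^2|v|^2+p^2(x\cdot v)^2 .
\]
The last step uses Lemma \ref{lem:map}(c). It therefore suffices to show that $\Gamma_{x-a}\lesssim\Gamma_x$. For two points with $|x_1|\le|x_2|$, monotonicity and Lemma \ref{lem:map}(b) give
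\[
1\le\frac{p_2}{p_1}\le\frac{\omega_2}{\omega_1}\le\frac{s_2\omega_2}{s_1\omega_1}\lesssim\frac{\br{x_2}}{\br{x_1}} .
\]
So $p$ and $\omega$ change by a factor of at most $K^c$ between $x$ and $x-a$. Since $p\le\omega$, we also have $p^2((x-a)\cdot v)^2\le2p^2(x\cdot v)^2+2K^2\omega^2|v|^2$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tula}]
Let $C=K^c\Lambda/\lambda$ be the bound on $C_h$ from Lemma \ref{lem:shift}. Let $H_n$ be the KL-divergence of the law of $y_n$ from $\pi_h$. It equals $H_\pi(\nu_n)$, because $h$ is a bijection. By the LSI, Lemma \ref{lem:smooth} and $\E|y_0|^2=R^2$,
\[
H_0\le\tfrac C2\,\E|\nabla F(y_0)-\lambda y_0|^2\lesssim C\lambda^2R^2\lesssim\Lambda d .
\]
For $0\le t\le\gamma$, put $z=y_n-t\nabla F(y_n)$ and $b=\sqrt{2t}\,u_{n+1}$, and let $\rho^t$ be the law of $z+b$. The interpolation argument of \cite[proof of Lemma 3]{VW} gives
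\begin{equation}\label{eq:vw}
\frac d{dt}H_{\pi_h}(\rho^t)\le-\frac34I_{\pi_h}(\rho^t)+\mathcal R_t,\qquad\mathcal R_t=\E|\nabla F(z+b)-\nabla F(y_n)|^2 .
\end{equation}
We integrate \eqref{eq:rankone} along the segments $[y_n,z]$ and $[z,z+b]$. On the second we use $\|\nabla^2s\|\le1/R$. This gives
\begin{align*}
|\nabla F(z)-\nabla F(y_n)|&\lesssim\lambda R\cdot\gamma\lambda\,s(y_n),\\
|\nabla F(z+b)-\nabla F(z)|&\lesssim\lambda\big(|b|+R\,|\nabla s(z)\cdot b|+|b|^2\big).
\end{align*}
Since $b$ is independent of $z$, we have $R^2\,\E|\nabla s(z)\cdot b|^2\le2\gamma d$. Since $s$ is $1$-Lipschitz, (F1) and Lemma \ref{lem:shift} give $\E s(y_n)^2\lesssim R^2+CH_n$. Hence
\[
\mathcal R_t\lesssim\lambda^2\gamma d+\lambda^2\gamma^2d^2+\lambda^3\gamma^2d\,CH_n\lesssim\frac{K^{-c_1}\epsilon}{C}\,(1+H_n).
\]
The implied exponents do not depend on $c_1$. We choose $c_1$ so that $\mathcal R_t\le\epsilon(1+H_n)/(8C)$. Insert $I_{\pi_h}\ge2H_{\pi_h}/C$ in \eqref{eq:vw} and integrate. As $\gamma/C\le1/3$ and $\epsilon\le1$,
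\[
H_{n+1}\le e^{-3\gamma/(2C)}H_n+\frac{\gamma\epsilon}{8C}(1+H_n)\le\Big(1-\frac\gamma{2C}\Big)H_n+\frac{\gamma\epsilon}{8C}.
\]
Thus $H_n\le e^{-n\gamma/(2C)}H_0+\epsilon/4$. The theorem follows from $C/\gamma\lesssim\Lambda^2d/\epsilon$ and the bound on $H_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:high}]
After rescaling, \cite[Theorem 1.1]{CCLZ} states the following. Let $F\in C^2$ have an $L$-Lipschitz gradient, let $\mu\propto e^{-F}$ satisfy $\mathrm{LSI}(C)$, and let a point with $|\nabla F|^2\le d/C$ be given. Then $\mu$ can be sampled to total variation error $\epsilon$ with
\[
O\big(LC\,(d+\log(LCd/\epsilon))^{1/5}\log^{13/2}(LCd/\epsilon)\big)
\]
gradient queries in expectation. By Lemmas \ref{lem:smooth} and \ref{lem:shift}, we can take $C\asymp\Lambda/\lambda$, with $L\asymp\lambda$ if $a=0$ and $L\asymp\lambda R\le\lambda\sqrt d$ otherwise. Mapping the output by $h$ preserves total variation.

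It remains to find the reference point. Normalize $\int e^{-F}=1$. Smoothness gives $\inf F\ge-\frac d2\log L$. By Lemma \ref{lem:shift}, half of the mass lies in a centered ball of radius $T\asymp R$. Comparing with its volume, $F\le\frac d2\log(cT^2/d)$ at some point of this ball. Since $|\nabla F|\lesssim\lambda R$ on the ball, $F(0)-\inf F\lesssim d\log d$. Gradient descent from $0$ with step $1/L$ finds, within $j$ steps, a point with $|\nabla F|^2\le2L(F(0)-\inf F)/j$. So $j\lesssim LC\log d$ steps suffice.
\end{proof}

\subsection{Proofs for Section \ref{sec:opt}}

\begin{lemma}\label{lem:angular}
Let $\mu\propto e^{-W}$ satisfy $\mathrm{LSI}(C)$, with $W\in C^1(\R^d)$ and $\partial_rW(r\theta)\le\sqrt{Ld}+Lr$. Then $\bar\mu$ satisfies $\mathrm{LSI}(15LC/d)$.
\end{lemma}

\begin{proof}
Let $m=\E_\theta r^{-2}$. Integrating the derivative of $r^{d-2}e^{-W(r\theta)}$ gives, for almost every $\theta$,
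\[
(d-2)m=\E_\theta[r^{-1}\partial_rW]\le L+\sqrt{Ldm}\le L+\frac{(d-2)m}2+\frac{Ld}{2(d-2)} .
\]
So $m\le\frac{2L}{d-2}+\frac{Ld}{(d-2)^2}\le\frac{15L}d$. Now apply the LSI to $y\mapsto\phi(y/|y|)$ for smooth $\phi$ on the sphere. This function lies in $H^1(\mu)$, and its gradient has norm $|\nabla_S\phi|/r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
We may assume that $L_k$ and $C_k$ are finite. The measures $\pi_k$ and $\pi$ have the same angular law. By Lemma \ref{lem:angular}, it satisfies $\mathrm{LSI}(15L_kC_k/d)$. For $Y\sim\pi_k$ we have $\E|Y-\E Y|^2\le dC_k$ and $\E|\nabla f_k|^2=\E\Delta f_k\le dL_k$. Hence $d=\E[(Y-\E Y)\cdot\nabla f_k(Y)]\le d\sqrt{L_kC_k}$, that is, $L_kC_k\ge1$. Therefore $\Lambda_*\le15L_kC_k$. The upper bound is Theorem \ref{thm:cond}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:old}]
As $r\to\infty$, $f_k=\kappa br^\beta+O(\log r)$. By the last part of (F1), $C_k=\infty$ if $\beta<2$, and $C_k\ge1/(2b\kappa)$ if $\beta=2$. For $\beta=2$ and $r>b^{-1/2}$, the tangential eigenvalue of $\nabla^2f_k$ is $r^{-1}\partial_rf_k=2bD+(d-2)/r^2$. As $r\downarrow b^{-1/2}$, we have $|x|\to e$ and $D\to\kappa-(d+\kappa)/(1+e^2)\ge-d/8$. So $L_k\ge b(3d/4-2)\ge bd/12$.
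\end{proof}

\subsection{Proofs for Section \ref{sec:ex}}
In the first two proofs $\lesssim$ hides $Q^c$, and in the third it hides $(Qd)^c$.

\begin{proof}[Proof of Proposition \ref{prop:ratio}]
For $v=(z,u)\ne0$, define
\[
\hat f(v)=-\log\int_0^\infty t^{N-1}e^{-U(tv)}dt .
\]
Then $f(x)=\hat f(x,1)$ up to a constant, and $\hat f(tv)=\hat f(v)+N\log t$.

Let $|v|=1$, and let $S$ have density proportional to $t^{N-1}e^{-U(tv)}$ on $(0,\infty)$. This law is $1$-strongly log-concave. Integration by parts gives $\E[S\,v\cdot\nabla U(Sv)]=N$, while $t-Q\sqrt d\le v\cdot\nabla U(tv)\le Qt+Q\sqrt d$. Hence $\E S^2\asymp d$. We have
\[
\nabla\hat f(v)=\E[S\nabla U(Sv)],\qquad\nabla^2\hat f(v)=\E[S^2\nabla^2U(Sv)]-\Cov(S\nabla U(Sv)).
\]
By the Poincar\'e inequality for $S$, the covariance has trace at most $\E|\nabla U(Sv)+S\nabla^2U(Sv)v|^2\lesssim d$. Evenness gives $t\le\partial_tU(z,t)\le Qt$ for $t\ge0$. By homogeneity, for all $v=(z,u)$ with $u>0$,
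\begin{equation}\label{eq:hom}
|\nabla\hat f|\lesssim\frac d{|v|},\qquad\|\nabla^2\hat f\|\lesssim\frac d{|v|^2},\qquad\partial_u\hat f\asymp\frac{d\,u}{|v|^2}.
\end{equation}

\emph{Assumption \ref{A1}.} Euler's identity, applied to $\hat f$ and to $\partial_u\hat f$, gives at $(x,1)$
\[
D=\kappa-\partial_u\hat f,\qquad\nabla D=-\nabla_z\partial_u\hat f,\qquad x\cdot\nabla D=\partial_u\hat f+\partial_u^2\hat f .
\]
So \eqref{eq:A1a} and \eqref{eq:A1b} follow from \eqref{eq:hom}.

\emph{Assumption \ref{A2}.} Fix $\theta$. The function $D(\varrho\theta)$ goes from $-d$ at $0$ to $\kappa$ at $\infty$, so it has a zero $\varrho_0$. There $\kappa\asymp d/(1+\varrho_0^2)$ and $d\le\varrho_0|\nabla f|\lesssim d\varrho_0$. Hence $\varrho_0\asymp R$.

Put $u=1/\varrho$, $u_0=1/\varrho_0\lesssim1$ and $G(u)=\exp(\hat f(\theta,u)/N)$. By (F5), $G$ is convex. By \eqref{eq:hom}, $G'/G\asymp u/(1+u^2)$. Homogeneity gives $-G(u)D(\theta/u)=NuG'-\kappa G$, and the derivative of this expression is $d\cdot G'+NuG''\ge d\cdot G'$. Integrating from $u_0$, we find that $D(\varrho\theta)$ has the sign of $\varrho-\varrho_0$, and that $|D|\ge d\,|G(u_0)/G(u)-1|$. Let $\tau=(1+u_0^2)/(1+u^2)\lesssim1$. The estimate for $G'/G$ shows that $G(u_0)/G(u)=\tau^q$ for some $q\asymp1$ depending on $u$. Thus
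\[
|D|\gtrsim d\,|\tau-1|=\frac d{\varrho_0^2}\,\frac{|\varrho^2-\varrho_0^2|}{1+\varrho^2},\qquad\frac d{\varrho_0^2}\asymp\lambda .
\]

\emph{Assumption \ref{A3}.} The direction of $Z/T$ is that of $Z$, whose density is proportional to $e^{-W(z)}=\int_0^\infty t^{\kappa-1}e^{-U(z,t)}dt$. For $\kappa\ge1$, Pr\'ekopa's theorem shows that $W-|z|^2/2$ is convex. For $\kappa<1$, substitute $t=\tau^{1/\kappa}$. The function $U-|z|^2/2$ is convex, and nondecreasing in $t\ge0$. So $U(z,\tau^{1/\kappa})-|z|^2/2$ is convex, and the same conclusion holds. By (F2), $Z$ satisfies $\mathrm{LSI}(1)$.

Moreover $\nabla^2W(z)\preceq\E[\nabla_z^2U\mid Z=z]\preceq QI$. Since $\E[T^2\mid Z=0]\le\E[T\partial_tU\mid Z=0]=\kappa\le d$, we have $|\nabla W(0)|\le2Q\sqrt d$. Lemma \ref{lem:angular} applies with $L=4Q^2$ and $C=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dir}]
Let $\varrho=|x|$. The function $\alpha(\theta)\varrho^2$ has gradient $\lesssim\varrho$ and Hessian $\lesssim1$. For $j=1,2$, the $j$-th derivative of $\eta(\theta)\log(1+\varrho^2/d)$ has norm $\lesssim\varrho^{-j}\log(1+\varrho^2/d)\lesssim\ell/\br x^j$. This gives \eqref{eq:A1a}. Next,
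\[
D=1-\frac{d+1}{1+\alpha\varrho^2}+\frac{\eta\varrho^2}{d+\varrho^2}.
\]
Hence $|D|+|x||\nabla D|\lesssim1+d/\br x^2$ and $0\le x\cdot\nabla D\lesssim d/\br x^2$, which gives \eqref{eq:A1b}. At the zero $\varrho_\theta$ of $D$ we have $(d+1)/(1+\alpha\varrho_\theta^2)\in[1,2]$, so $\varrho_\theta\asymp\sqrt d$. The last term of $D$ is nondecreasing in $\varrho$, and therefore
\[
\frac{D}{\varrho^2-\varrho_\theta^2}\ge\frac{(d+1)\alpha}{(1+\alpha\varrho^2)(1+\alpha\varrho_\theta^2)}\ge\frac1{1+\varrho^2}.
\]
Finally, let $X_0$ have the law \eqref{eq:t} with $\kappa=1$. The angular density of $\pi$ is proportional to $\alpha^{-d/2}\,\E(1+|X_0|^2/(\alpha d))^{-\eta/2}$. Since $|X_0|^2$ is a ratio of independent $\chi_d^2$ and $\chi^2_1$ variables, the expectation lies between a positive universal constant and $1$. Now use (F2).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
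Convexity and $V\le Q\br x$ give $|\nabla V|\le Q$. So $f=N\log V$ satisfies $\br x|\nabla f|+\br x^2\|\nabla^2f\|\lesssim1$, and hence $|D|+|x||\nabla D|\lesssim1$. Also
\[
x\cdot\nabla D=N\,\frac{x^T\nabla^2V\,x}V+N\,\frac{(V-x\cdot\nabla V)\,x\cdot\nabla V}{V^2}
\]
has absolute value $\lesssim1/\ell$. This proves Assumption \ref{A1}.

Fix $\theta$ and write $V=V(\varrho)$ along the ray, so that $VD=N\varrho V'-d\cdot V$. From $V-V(0)\le\varrho V'\le Q\varrho$ we get
\begin{equation}\label{eq:Dconv}
\kappa-NQ^2/\varrho\le D\le NQ^2\varrho-d .
\end{equation}
So $D$ has a zero $\varrho_0\asymp1\asymp R$, where $V_0'=d\cdot V_0/(N\varrho_0)\ge1/(2Q)$. For $\varrho>\varrho_0$, the bounds $V\le V_0+V'(\varrho-\varrho_0)$ and $V'\ge V_0'$ give $VD\ge\kappa V_0'(\varrho-\varrho_0)$. For $\varrho<\varrho_0$, the bounds $V\ge V_0+V_0'(\varrho-\varrho_0)$ and $V'\le V_0'$ give the reverse inequality. Hence
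\[
\frac{D}{\varrho^2-\varrho_0^2}\ge\frac{\kappa V_0'}{V\,(\varrho+\varrho_0)}\gtrsim\frac1{1+\varrho^2},
\]
which is Assumption \ref{A2}.

Let $m_j(\theta)=\int_0^\infty V(\varrho\theta)^{-N-j}\varrho^{d-1}d\varrho$. The angular density is proportional to $m_0$, and $m_1/m_0=\E[1/V\mid\theta]\le Q$. By \eqref{eq:Dconv}, $D\ge\kappa/2$ beyond $\varrho_1=2NQ^2/\kappa$. So $\mathbb P(|X|\le e\varrho_1\mid\theta)\ge1-e^{-\kappa/2}$, and $m_1\asymp m_0$. By (F2) it suffices to treat the law proportional to $m_1$.

The function $tV(z/t)$ is jointly convex, so $\varphi(z)=\int_0^\infty t^\kappa e^{-tV(z/t)}dt$ is log-concave by Pr\'ekopa's theorem. We have $\int_0^\infty r^{d-1}\varphi(r\theta)\,dr=\Gamma(N+1)\,m_1(\theta)$. By (F5), the body $\{r\theta:r^d\le m_1(\theta)\}$ is convex. Its uniform law has angular density proportional to $m_1$. Its extreme radii satisfy $r_{\max}/r_{\min}\le Q^{2(N+1)/d}\le Q^5$, and $\E[r^{-2}\mid\theta]\le3/r_{\min}^2$ under the uniform law. Applying (F6) to functions of the direction gives an angular LSI constant of at most $cQ^{10}$. This proves Assumption \ref{A3}.
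\end{proof}

\appendix
\section{A Summary of Constants}
\begin{center}
\begin{tabular}{|c|l|c|}
\hline
Constant & Description & Defined in\\ \hline
$L_k$, $C_k$ & Smoothness and LSI constants after a transformation $k$ & Section \ref{sec:prelim}\\
$\lambda$, $R$ & Parameter of the map, and $R=\sqrt{d/\lambda}$ & Section \ref{sec:alg}\\
$K$ & Regularity, dissipativity and centering error & \ref{A1}, \ref{A2}, Theorem \ref{thm:tula}\\
$\Lambda$ & $d$ times the angular LSI constant & \ref{A3}\\
$\kappa$, $Q$ & Tail index and conditioning in the examples & Section \ref{sec:ex}\\ \hline
\end{tabular}
\end{center}

\end{document}
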